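\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\bary}{\bar y}
\newcommand{\bare}{\bar\varepsilon}

\title{The Optimal Denoising Projector from One Choice of Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent An average of $m$ noisy cost vectors can often be improved by projecting it onto a subspace. The main theorem of Aldridge-Krawciw and Aldridge gives the exact error of this estimator, finds the best projector with and without a rank constraint, and shows that the best rank never falls as $m$ grows. Their proof optimizes over spectral weights, cites Ky Fan's maximum principle, and relies on the monotonicity of eigenvalues in the Loewner order. We replace these three steps with one. The range of any projector has an orthonormal basis whose $j$th vector lowers the error by at most the $j$th eigenvalue of signal covariance minus noise covariance. Adding these bounds gives both optimality claims, and the last bound alone gives the growth of the rank (Theorem~\ref{thm:main}). The cases of equality give all minimizers (Corollary~\ref{cor:all}). The basis is a classical device and takes two sentences to construct. The only matrix theorem we quote is the spectral theorem.
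\end{abstract}

\section{Introduction}

A route planner who sees only noisy edge costs has two sources of information: the current measurements and the long-run mean. A projection estimator trusts the measurements in some directions and the mean in the others. Trusting the measurements in a direction recovers the signal there, but it also admits the noise. Which directions should be trusted, and how many? Aldridge-Krawciw and Aldridge \cite[Thm.~1]{aa2026} answer both questions, and their results on replication savings, error floors and hybrid predictors follow from that answer. This paper proves their theorem in full with fewer tools.

\subsection{Problem}

A network with $d$ edges has a random cost vector $c\in\mathbb{R}^d$ with mean $\bar c$ and covariance $\Sigma_c$. We observe the average $\bary_m$ of $m$ noisy copies of $c$, each with noise covariance $D$. An orthogonal projector $\Pi$ defines the estimate $\hat c_\Pi=\bar c+\Pi(\bary_m-\bar c)$. The task is to minimize its mean squared error over $\Pi$ and to see how the minimizer depends on $m$. The answer is expressed through the symmetric matrix
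\[
A_m=\Sigma_c-D/m .
\]

\subsection{Results}

\begin{enumerate}
\item \textbf{One argument for three claims (Thm.~\ref{thm:main}).} We prove every assertion of \cite[Thm.~1]{aa2026}. The best projector of a given rank, the best projector overall, and the growth of the best rank all come from the single scalar inequality \eqref{eq:key}. No eigenvalue gap is assumed, and $\Sigma_c$ and $D$ may be singular and need not commute.
\item \textbf{All minimizers (Cor.~\ref{cor:all}).} The same inequality shows when the best projector is unique and what happens at tied or zero eigenvalues, which \cite{aa2026} does not discuss.
\end{enumerate}

\subsection{Related work}

\paragraph{Projection denoising.} The theorem is due to \cite{aa2026}, which contains the only proof of the whole statement that we know. The error formula is obtained there from Pythagoras' theorem, and we repeat that short calculation. Our changes concern the claims that follow it. Trading bias for variance by reducing rank is an older idea in signal processing \cite{scharf1991}. Wouters and Diks \cite{wouters2026} treat a different problem, in which the range is fixed and the projection may be oblique.

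\paragraph{Trace maximization.} Fan \cite{fan1949} showed that the maximum of $\tr(\Pi A)$ over rank-$k$ projectors is the sum of the $k$ largest eigenvalues of $A$. A common proof writes the trace as a weighted sum of eigenvalues, checks that the weights lie in $[0,1]$ and total $k$, and solves the resulting linear program. Basso \cite[Lemma~3.1]{basso2020} obtains the equality case in this way. Rei\ss{} and Wahl \cite[Lemma~2.6]{reiss2020} shift the spectrum and obtain an exact identity for the loss. These arguments concern one matrix at a time, so a further step is needed to compare two values of $m$.

\paragraph{Dimension counting.} Our linear algebra is not new. Finding a vector in a $k$-dimensional space that is orthogonal to $k-1$ eigenvectors is the usual proof of Poincar\'e's inequality \cite[Ch.~III]{bhatia1997}. Parlett \cite{parlett1998} notes that such counting underlies the Courant--Fischer, Weyl and Cauchy theorems. Orthonormal bases adapted to a chain of subspaces appear in Wielandt's minimax principle \cite{wielandt1955}, and our basis is essentially an unrolled form of the inductive proof of Fan's principle in Tao \cite[\S1.3]{tao2012}. Our contribution is to observe that one such basis settles all the optimization claims of \cite[Thm.~1]{aa2026} together.

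\section{Model}
\label{sec:model}

\paragraph{Instances and noise.} The observations are $c+\varepsilon^{(r)}$ for $r=1,\dots,m$, and all second moments are finite. Conditionally on $c$, the noise vectors are centered, mutually uncorrelated, and share a covariance matrix that may depend on $c$. Its expectation $D$ is positive semidefinite. Put $\bare=\frac1m\sum_r\varepsilon^{(r)}$, so that $\bary_m=c+\bare$. Cross terms vanish on conditioning on $c$, which gives
\begin{equation}
\E[\bare\bare^\top]=D/m,\qquad \Cov(\bary_m)=\Sigma_c+D/m .
\label{eq:moments}
\end{equation}
This includes the model of \cite{aa2026}, where the noise is also bounded and $D$ is diagonal.

\paragraph{Estimators.} As in \cite{aa2026}, a projector is a symmetric idempotent matrix. For a fixed projector we write $R_m(\Pi)=\E\|\hat c_\Pi-c\|^2$.

\paragraph{Spectrum.} Let $u_1,\dots,u_d$ be orthonormal eigenvectors of $A_m$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $P_k=\sum_{j\le k}u_ju_j^\top$ for $0\le k\le d$, and let $k^\ast(m)$ count the positive eigenvalues of $A_m$.

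\section{Results}

\subsection{Mean squared error and the optimal projector}

\begin{theorem}[Error and optimal projector; {\cite[Thm.~1]{aa2026}}]
\label{thm:main}
The following hold in the model of Section~\ref{sec:model}.
\begin{enumerate}
\item[(a)] Every projector $\Pi$ has error
\[
R_m(\Pi)=\frac{\tr(\Pi D)}m+\tr\big((I-\Pi)\Sigma_c\big)=\tr\Sigma_c-\tr(\Pi A_m).
\]
\item[(b)] The projector $P_k$ has the least error among projectors of rank $k$.
\item[(c)] The projector $P_{k^\ast(m)}$ onto the positive eigenspace of $A_m$ has the least error among all projectors, and
\[
R_m(P_{k^\ast(m)})=\tr\Sigma_c-\sum_j(\lambda_j)_+\le\min(\tr D/m,\ \tr\Sigma_c).
\]
\item[(d)] If $m'\le m$, then $k^\ast(m')\le k^\ast(m)$.
\item[(e)] When $D=\sigma^2I$, the range of $P_{k^\ast(m)}$ is spanned by the eigenvectors of $\Cov(\bary_m)=\Sigma_c+\sigma^2I/m$ with eigenvalue above $2\sigma^2/m$.
\end{enumerate}
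\end{theorem}

Call $v^\top A_mv$ the \emph{gain} of a unit vector $v$. It is the signal variance minus the noise variance in that direction. By (a), a projector lowers the error by the total gain of any orthonormal basis of its range. We are free to choose the basis, and we choose one whose $j$th vector gains at most $\lambda_j$. Then $k$ directions gain at most $\lambda_1+\dots+\lambda_k$. Moreover, if every direction in a $k$-dimensional space has positive gain, then $\lambda_k>0$. Extra replications never lower a gain, so the optimal rank cannot fall. The complete proof is in Appendix~\ref{app:proofs}.

\subsection{Ties and uniqueness}

\begin{corollary}[All minimizers]
\label{cor:all}
A projector is optimal among those of rank $k$ if and only if its range has an orthonormal basis of eigenvectors of $A_m$ with eigenvalues $\lambda_1,\dots,\lambda_k$. Thus $P_k$ is the only such projector when $\lambda_k>\lambda_{k+1}$. The overall minimizers are the rank-$k$ minimizers with $k^\ast(m)\le k\le\#\{j:\lambda_j\ge0\}$.
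\end{corollary}

So $k^\ast(m)$ is the smallest optimal rank, and the overall minimizer is unique exactly when $A_m$ is nonsingular.

\section{Discussion and Limitations}

Table~\ref{tab:compare} shows what has been removed. The proof in \cite{aa2026} is brief because it leaves two results to the literature. Part (b) is referred to Fan's principle, of which it is a restatement once (a) is known. Part (d) passes from the Loewner order on matrices to an order on their eigenvalues. That is Weyl's monotonicity theorem, usually derived from the Courant--Fischer formula \cite[Ch.~III]{bhatia1997}. Written out along the usual lines, the proof therefore needs a weight argument for (b) and (c) and a dimension count for (d). Here the dimension count does both jobs, and the linear program and the minimax formula disappear.

\begin{table}[ht]
\centering
\caption{What each claim of Theorem~\ref{thm:main} requires beyond the spectral theorem and part (a).}
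\label{tab:compare}
\small
\begin{tabular}{@{}lll@{}}
\toprule
Claim & Proof in \cite{aa2026} & This proof \\
\midrule
(b) Best of rank $k$ & Fan's principle (cited) & Sum \eqref{eq:key} over $j$ \\
(c) Best overall & Optimization over spectral weights & The same sum \\
(d) Growth of the rank & Weyl monotonicity (implicit) & Take $j=k$ in \eqref{eq:key} \\
\bottomrule
\end{tabular}
\end{table}

One might hope to get (d) more directly by showing that the optimal subspaces are nested. They need not be. For $\Sigma_c=\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$ and $D=\operatorname{diag}(1,0)$ we have $\det A_m=-1/m$, so the optimal subspace is always a line. A line that is optimal for two values of $m$ would be invariant under $D$, hence a coordinate axis, and neither axis is invariant under $A_m$.

The simplification is one of structure and prerequisites, since the original proof was already elementary. Parts (a) and (e) are proved as before. We do not revisit the regret and sample-complexity bounds of \cite{aa2026}, which also require concentration inequalities.

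\section{Conclusions}

We gave a self-contained proof of the optimal-projector theorem of \cite{aa2026}. It rests on two observations.

\begin{enumerate}
\item A projector can be evaluated in any orthonormal basis of its range, and in a suitable basis the $j$th gain is at most the $j$th eigenvalue.
\item These bounds give the optimal projectors and the growth of the optimal rank (Theorem~\ref{thm:main}), and their equality cases give every minimizer (Corollary~\ref{cor:all}).
\end{enumerate}

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $x=c-\bar c$. The two terms of $\hat c_\Pi-c=\Pi\bare-(I-\Pi)x$ are orthogonal, so $\|\hat c_\Pi-c\|^2=\bare^\top\Pi\bare+x^\top(I-\Pi)x$. Taking expectations with \eqref{eq:moments} gives (a).

Let $\Pi$ have rank $k$. For $j=k,k-1,\dots,1$ in turn, choose a unit vector $v_j$ in the range of $\Pi$ that is orthogonal to
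\[
u_1,\dots,u_{j-1},\ v_{j+1},\dots,v_k .
\]
This is possible because it imposes $k-1$ homogeneous linear equations on a space of dimension $k$. The $v_j$ are orthonormal, so $\Pi=\sum_{j\le k}v_jv_j^\top$, and
\begin{equation}
v_j^\top A_mv_j=\sum_{i\ge j}\lambda_i\,(u_i^\top v_j)^2\le\lambda_j .
\label{eq:key}
\end{equation}

Summing \eqref{eq:key} gives $\tr(\Pi A_m)\le\lambda_1+\dots+\lambda_k=\tr(P_kA_m)$, which by (a) proves (b). This sum is largest at $k=k^\ast(m)$, where it equals $\sum_j(\lambda_j)_+$. Comparison with $R_m(I)=\tr D/m$ and $R_m(0)=\tr\Sigma_c$ completes (c).

For (d), let $\Pi$ project onto the positive eigenspace of $A_{m'}$. Its rank is $k=k^\ast(m')$, which we may assume is at least $1$. By \eqref{eq:key} and $v_k^\top Dv_k\ge0$,
\[
\lambda_k\ \ge\ v_k^\top A_mv_k\ \ge\ v_k^\top A_{m'}v_k\ >\ 0,
\]
so $k^\ast(m)\ge k$. Finally, if $D=\sigma^2I$ then $A_m=\Cov(\bary_m)-2\sigma^2I/m$, which gives (e).
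\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
If $\Pi$ is optimal among projectors of rank $k$, then \eqref{eq:key} is an equality for each $j\le k$. Hence $u_i^\top v_j=0$ whenever $\lambda_i\ne\lambda_j$, that is, $A_mv_j=\lambda_jv_j$. Conversely, a basis of such eigenvectors gives $\tr(\Pi A_m)=\lambda_1+\dots+\lambda_k$. If $\lambda_k>\lambda_{k+1}$, these eigenvectors all lie in the range of $P_k$, so $\Pi=P_k$. The sum $\lambda_1+\dots+\lambda_k$ is maximal over $k$ exactly when it contains every positive eigenvalue and no negative one, which is the stated range of $k$.
\end{proof}

\end{document}
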